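# A Short Convergence Proof for Bregman Gradient Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short, self-contained proof of the convergence theorems of Huang, Gao and Huang (2022) for Bregman gradient policy optimization (BGPO) and its variance-reduced version (VR-BGPO). We keep their assumptions, parameter ranges and constants. Specifically, we observe that the Euclidean polarization identity survives, as an inequality, for every constrained mirror step. This reduces both theorems to one scalar quantity, whose sum telescopes. Moreover, we settle a discrepancy in the VR-BGPO theorem, whose printed statement omits a logarithm that appears in its proof. We prove the theorem with this factor restored and show that the printed version is false. Our argument also gives the advertised $O(\epsilon^{-3})$ sample complexity without a logarithm.

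## 1 Introduction

Policy gradient (PG) methods train a policy from sampled trajectories. Momentum reduces the noise in their gradient estimates, and mirror descent adapts their steps to the geometry of the problem. Huang et al. (2022) combined these techniques in BGPO and VR-BGPO. With one trajectory per iteration, the two algorithms reach an $\epsilon$-stationary policy after $\tilde O(\epsilon^{-4})$ and $\tilde O(\epsilon^{-3})$ trajectories, respectively.

The original analysis has eight lemmas, five of them quoted from other papers. It bounds the step length and the estimation error through a separate Lyapunov function for each algorithm. It then converts these bounds into a bound on the exact Bregman gradient. Unconstrained Euclidean analyses need no such conversion, because a gradient estimate $u$ satisfies
$$2\langle\nabla f,u\rangle=\|u\|^2+\|\nabla f\|^2-\|u-\nabla f\|^2 .$$
This suggests a question:

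> *Can the constrained Bregman case be handled as directly as the unconstrained Euclidean case?*

We show that it can. If $v$ and $q$ are the normalized mirror steps computed from $u$ and from $\nabla f$, then
$$2\langle\nabla f,v\rangle\ \ge\ \|v\|^2+\|q\|^2-\|u-\nabla f\|^2. \tag{1}$$
Our contributions are the following.

- **a)** We prove both convergence theorems from (1). The step length and the estimation error are never bounded separately. Only the difference $\mathbb E\|u-\nabla f\|^2-\frac12\mathbb E\|v\|^2$ matters, and each momentum recursion bounds it by a telescoping term plus noise.
- **b)** We derive the required policy gradient estimates in a few lines, so the proof quotes no lemma. This also repairs an incorrect smoothness constant in the original proof.
- **c)** We show that the printed VR-BGPO bound needs a correction, and we prove both the corrected bound and a logarithm-free one.

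**Table 1:** Ingredients of the closest analyses. "Conversion" is a separate argument that passes from the computed step to the exact stationarity measure.

| Reference | Geometry | Estimator | Quoted lemmas on the mirror step | Conversion | Lyapunov functions constructed |
|---|---|---|---|---|---|
| Huang et al. (2022) | Bregman | momentum, STORM | 2 | yes | 2 |
| Xu & Xu (2020) | Bregman, composite | STORM | 2 | yes | 1 |
| Gao et al. (2024) | Euclidean, composite | momentum | 0 | yes | 1 |
| Jiang et al. (2026), Theorem 1 | Euclidean, unconstrained | STORM | 0 | no | 1 |
| This paper | Bregman | momentum, STORM | 0 | no | 0 |

Like any telescoping argument, ours could be rewritten with a potential. However, no coupling weight has to be chosen or checked.

## 2 Related Works

In this section, we describe the closest work and the ideas that we borrow.

### 2.1 Mirror Descent Algorithms

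Nonconvex mirror descent is commonly analyzed through two facts from Ghadimi et al. (2016): the mirror step is a descent direction for its input, and it is Lipschitz in that input. Both are used by Huang et al. (2022) and by Xu & Xu (2020). Fatkhullin & He (2024) instead use a Bregman Moreau envelope, for the method without momentum.

Our Lemma 2 is a Bregman counterpart of the polarization-based descent lemma of Li et al. (2021), which also underlies the short STORM analysis of Jiang et al. (2026). The idea of comparing the computed step with the exact proximal step appears, in Euclidean geometry, in Reddi et al. (2016) and Li & Li (2018).

### 2.2 (Variance-Reduced) PG Methods

Importance-weighted variance reduction for PG was developed by Papini et al. (2018), Xu et al. (2019a,b) and Huang et al. (2020). Recently, Paczolay et al. (2026) removed the assumption on the importance weights by changing the sampling scheme.

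Our error recursions are the standard ones for momentum (Cutkosky & Mehta, 2020; Gao et al., 2024) and STORM (Cutkosky & Orabona, 2019), as in the original proof. Lemma 1 uses the usual formula for the policy Hessian (see Yuan et al., 2022). It also uses a known pointwise bound on the logarithm of the importance weight (Zhang et al., 2021; Guidobene et al., 2025). Removing a logarithm by using a bounded objective is a known device as well (Levy et al., 2021).

## 3 Preliminaries

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean norm and its operator norm. Sums over $k$ run from $1$ to $K$ unless stated otherwise. The set $\Theta\subseteq\mathbb R^d$ is closed and convex.

### 3.2 Markov Decision Process

Consider a Markov decision process with discount $\gamma\in(0,1)$ and rewards $|r(s,a)|\le R$. A policy $\pi_\theta$ generates a trajectory $\tau=(s_t,a_t)_{t=0}^{H-1}$. Its density $p(\tau|\theta)$ equals $\prod_t\pi_\theta(a_t|s_t)$ times a factor independent of $\theta$. The task is to minimize $f=-J$ over $\Theta$, where
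$$J(\theta)=\mathbb E_{\tau\sim p(\cdot|\theta)}\sum_{t=0}^{H-1}\gamma^t r(s_t,a_t).$$

### 3.3 Policy Gradients

As in the original analysis, $g$ is the PGT estimator (Sutton et al., 2000):
$$g(\tau|\theta)=\sum_{t=0}^{H-1}\gamma^t r(s_t,a_t)\,S_t,\qquad S_t=\sum_{i=0}^t\nabla\log\pi_\theta(a_i|s_i).$$
Its mean under $p(\cdot|\theta)$ is $\nabla J(\theta)$. Let $w(\tau|\theta,\theta')=p(\tau|\theta)/p(\tau|\theta')$. Under $p(\cdot|\theta')$, this weight has mean $1$, and $w(\tau|\theta,\theta')g(\tau|\theta)$ has mean $\nabla J(\theta)$. A baseline may be included whenever it preserves unbiasedness and the two bounds on $g$ in Lemma 1.

## 4 Bregman Gradient Policy Optimization

In this section, we recall the two algorithms. Each mirror map $\psi_k$ is differentiable and $\nu$-strongly convex, and may depend on $\tau_1,\dots,\tau_k$. With $D_\psi(y,x)=\psi(y)-\psi(x)-\langle\nabla\psi(x),y-x\rangle$, the Bregman gradient of a vector $u$ at $\theta_k$ is
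$$\mathcal B_k(u)=\frac1\lambda\Big(\theta_k-\arg\min_{\theta\in\Theta}\Big\{\langle u,\theta\rangle+\frac1\lambda D_{\psi_k}(\theta,\theta_k)\Big\}\Big).$$
Both algorithms draw one fresh trajectory $\tau_k\sim p(\cdot|\theta_k)$ at each iterate. Starting from $\theta_1\in\Theta$ and $u_1=-g(\tau_1|\theta_1)$, they update
$$\theta_{k+1}=\theta_k-\lambda\eta_k\mathcal B_k(u_k),\qquad u_{k+1}=(1-\beta_{k+1})(u_k-\delta_{k+1})-\beta_{k+1}\,g(\tau_{k+1}|\theta_{k+1}). \tag{2}$$
The output is a uniformly random one of $\theta_1,\dots,\theta_K$.

### 4.1 BGPO Algorithm

BGPO takes $\eta_k=b(m+k)^{-1/2}$, $\beta_{k+1}=c\eta_k$ and $\delta_{k+1}=0$.

### 4.2 VR-BGPO Algorithm

VR-BGPO takes $\eta_k=b(m+k)^{-1/3}$, $\beta_{k+1}=c\eta_k^2$ and
$$\delta_{k+1}=g(\tau_{k+1}|\theta_{k+1})-w(\tau_{k+1}|\theta_k,\theta_{k+1})\,g(\tau_{k+1}|\theta_k).$$

## 5 Convergence Analysis

In this section, we state the results, whose proofs are in Appendix A. The assumptions are those of Huang et al. (2022).

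**Assumption 1.** For all $\theta,s,a$, $\|\nabla\log\pi_\theta(a|s)\|\le C_g$ and $\|\nabla^2\log\pi_\theta(a|s)\|\le C_h$.

**Assumption 2.** For all $\theta$, $\mathbb E\|g(\tau|\theta)-\nabla J(\theta)\|^2\le\sigma^2$.

**Assumption 3.** For all $\theta,\theta'$, the variance of $w(\tau|\theta,\theta')$ under $p(\cdot|\theta')$ is at most $W$.

**Assumption 4.** $J^*=\sup_\Theta J$ is finite.

The constants are also theirs:
$$L=\frac{C_hR}{(1-\gamma)^2},\quad G=\frac{C_gR}{(1-\gamma)^2},\quad C_w^2=H(2HC_g^2+C_h)(W+1),\quad \hat L^2=L^2+2G^2C_w^2 .$$
We denote the convergence metric, the initial gap and the largest expected gap by
$$\mathcal G_K=\frac1K\sum_k\mathbb E\|\mathcal B_k(\nabla f(\theta_k))\|,\qquad \Delta=J^*-J(\theta_1),\qquad \bar\Delta=\max_{k\le K}\mathbb E[J^*-J(\theta_k)].$$

### 5.1 Convergence Analysis of BGPO Algorithm

**Theorem 1.** *Run BGPO with $b>0$, $0<\lambda\le\frac{\nu m^{1/2}}{9Lb}$, $\frac{8L\lambda}{\nu}\le c\le\frac{m^{1/2}}b$ and $m\ge\max\{b^2,(cb)^2\}$. Then*
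$$\mathcal G_K\le\frac{2\sqrt{2M}\,m^{1/4}}{K^{1/2}}+\frac{2\sqrt{2M}}{K^{1/4}},\qquad M=\frac{\Delta}{\nu\lambda b}+\frac{\sigma^2}{\nu\lambda Lb}+\frac{m\sigma^2}{\nu\lambda Lb}\ln(m+K).$$

**Remark 1.** This is Theorem 1 of Huang et al. (2022), and it gives a sample complexity of $\tilde O(\epsilon^{-4})$. Our proof yields half the stated bound.

### 5.2 Convergence Analysis of VR-BGPO Algorithm

**Theorem 2.** *Run VR-BGPO with $b>0$, $0<\lambda\le\frac{\nu m^{1/3}}{5\hat Lb}$, $\frac2{3b^3}+\frac{20\hat L^2\lambda^2}{\nu^2}\le c\le\frac{m^{2/3}}{b^2}$ and $m\ge\max\{2,b^3,(cb)^3,(\frac5{6b})^{2/3}\}$. Then*
$$\mathcal G_K\le\frac{2\sqrt{2M'}\,m^{1/6}}{K^{1/2}}+\frac{2\sqrt{2M'}}{K^{1/3}},\qquad M'=\frac{D}{b\nu\lambda}+\frac{m^{1/3}\sigma^2}{16b^2\hat L^2\lambda^2}+\frac{c^2\sigma^2b^2}{8\hat L^2\lambda^2}\,\ell, \tag{3}$$
*holds for each of the following choices:*

- *(a) $D=\Delta$ and $\ell=\ln(m+K)$;*
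- *(b) $D=\bar\Delta/4$ and $\ell=1$.*

**Remark 2.** Theorem 2 of Huang et al. (2022) is printed with $D=\Delta$ and $\ell=1$. Their proof carries the factor $\ln(m+K)$ and loses it in the equality just before $M'$ is defined. Their Remark 2 still counts this factor. Part (a) is therefore their theorem with the omission corrected, and our proof again yields half the bound. Appendix B shows that the uncorrected statement is false.

**Remark 3.** Part (b) implies the printed inequality whenever $\bar\Delta\le4\Delta$. Since $\bar\Delta\le 2R/(1-\gamma)$, it always gives a sample complexity of $O(\epsilon^{-3})$ with no logarithm.

## 6 Conclusion

We derived the guarantees of BGPO and VR-BGPO from one inequality for the mirror step and one telescoping sum per algorithm. Constraints and changing mirror maps enter only in the proof of (1).

## A Appendix

In this section, we prove Theorems 1 and 2. We begin with two lemmas shared by both algorithms.

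**Lemma 1.** *The map $g(\tau|\cdot)$ is bounded by $G$ and is $L$-Lipschitz, and $\nabla J$ is $2L$-Lipschitz. Under Assumption 3,*
$$\mathbb E_{\tau\sim p(\cdot|\theta')}\|g(\tau|\theta')-w(\tau|\theta,\theta')g(\tau|\theta)\|^2\le2\hat L^2\|\theta-\theta'\|^2. \tag{4}$$

*Proof.* We have $\|S_t\|\le(t+1)C_g$, $\|\nabla S_t\|\le(t+1)C_h$ and $\sum_{t\ge0}(t+1)\gamma^t=(1-\gamma)^{-2}$. This gives the claims on $g$.

Assumption 1 permits differentiation under the integral, so
$$\nabla^2\,\mathbb E\,r(s_t,a_t)=\mathbb E\big[r(s_t,a_t)(S_tS_t^\top+\nabla S_t)\big].$$
Replacing $r$ by $1$ shows that $\mathbb E\,S_tS_t^\top=-\mathbb E\,\nabla S_t\preceq(t+1)C_hI$. Thus the displayed matrix has norm at most $2R(t+1)C_h$, and $\|\nabla^2J\|\le2L$.

Finally, $|w-1|\le\max\{1,w\}\,|\ln w|$ and $|\ln w|\le HC_g\|\theta-\theta'\|$. Since $\mathbb Ew^2\le W+1$,
$$\mathbb E(w-1)^2\le(W+2)H^2C_g^2\|\theta-\theta'\|^2\le C_w^2\|\theta-\theta'\|^2 .$$
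The norm in (4) is at most $L\|\theta-\theta'\|+G|w-1|$, so (4) follows. ∎

**Remark 4.** The original proof quotes $\|\nabla^2J\|\le L$, which can fail. Take $H=1$, $\gamma=0.1$, and three actions with probabilities proportional to $(e^{-\theta},4,e^\theta)$ and rewards $(-1,1,-1)$. Then $C_h=1/3$ is valid, but $|J''(0)|=4/9>L$. We use only the bound $2L$.

From now on, let
$$h_k=\frac{\lambda\eta_k}\nu,\qquad v_k=\nu\mathcal B_k(u_k),\qquad q_k=\nu\mathcal B_k(\nabla f(\theta_k)),\qquad e_k=u_k-\nabla f(\theta_k),$$
so that $\theta_{k+1}=\theta_k-h_kv_k$. Define the error and the *excess error* by
$$V_k=\mathbb E\|e_k\|^2,\qquad \mathcal E_k=V_k-\tfrac12\mathbb E\|v_k\|^2 .$$
Note that $V_1\le\sigma^2$. The hypotheses of either theorem give $\eta_k\le1$, $\beta_{k+1}\le1$ and $Lh_k\le1/4$. In particular, all iterates lie in $\Theta$.

**Lemma 2.** *Under the hypotheses of either theorem,*
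$$\nu\lambda\eta_KK\,\mathcal G_K^2\le\min\Big\{2\Delta+\sum_kh_k\mathcal E_k,\ \ 2\bar\Delta+h_K\sum_k\mathcal E_k\Big\}.$$

*Proof.* Substitute $\theta=\theta_k-\frac\lambda\nu x$ in the definition of $\mathcal B_k$. On the convex set $\frac\nu\lambda(\theta_k-\Theta)$, which contains $0$, the vector $q_k$ maximizes the $1$-strongly concave function
$$\Gamma(x)=\langle\nabla f(\theta_k),x\rangle-\tfrac{\nu}{\lambda^2}D_{\psi_k}\big(\theta_k-\tfrac\lambda\nu x,\theta_k\big),$$
and $v_k$ maximizes $\Gamma+\langle e_k,\cdot\rangle$. The maximum of such a function exceeds its value at any feasible point by at least half the squared distance to the maximizer. Hence
$$\langle\nabla f(\theta_k),v_k\rangle-\tfrac12\|v_k\|^2\ \ge\ \Gamma(v_k)\ \ge\ \Gamma(q_k)+\langle e_k,q_k-v_k\rangle+\tfrac12\|q_k-v_k\|^2\ \ge\ \tfrac12\|q_k\|^2-\tfrac12\|e_k\|^2 .$$
The first step uses strong convexity of $\psi_k$. The second compares $v_k$ with $q_k$. The third compares $q_k$ with $0$ and completes the square. This proves (1).

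By Lemma 1, $f(\theta_{k+1})\le f(\theta_k)-h_k\langle\nabla f(\theta_k),v_k\rangle+\frac14h_k\|v_k\|^2$. Insert (1) and take expectations. With $F_k=\mathbb E[J^*-J(\theta_k)]\ge0$, we get
$$h_k\,\mathbb E\|q_k\|^2\le2(F_k-F_{k+1})+h_k\mathcal E_k. \tag{5}$$
By Cauchy–Schwarz, $\nu\lambda\eta_KK\mathcal G_K^2\le h_K\sum_k\mathbb E\|q_k\|^2$. Since $h_k$ decreases, summing (5) gives the first bound. For the second, divide (5) by $h_k$ before summing, and use
$$\sum_k\frac{F_k-F_{k+1}}{h_k}\le\frac{F_1}{h_1}+\sum_{k=2}^KF_k\Big(\frac1{h_k}-\frac1{h_{k-1}}\Big)\le\frac{\bar\Delta}{h_K}.\qquad∎$$

It remains to sum the excess error. Writing $\beta=\beta_{k+1}$, the update (2) reads
$$e_{k+1}=(1-\beta)(e_k+\zeta)+\beta\xi, \tag{6}$$
where
$$\zeta=\nabla f(\theta_k)-\nabla f(\theta_{k+1})-\delta_{k+1},\qquad \xi=\nabla J(\theta_{k+1})-g(\tau_{k+1}|\theta_{k+1}).$$
Given $\tau_1,\dots,\tau_k$, the vector $e_k$ is fixed, and $\xi$ has mean zero and second moment at most $\sigma^2$.

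All second moments here are finite, by induction. Indeed, $J$ is bounded, so the pointwise form of (5) controls $v_k$ and $q_k$ by $e_k$. Then (6) and Lemma 1 control $e_{k+1}$.

### A.1 Convergence Analysis of BGPO Algorithm

*Proof of Theorem 1.* Here $\zeta$ is fixed given $\tau_1,\dots,\tau_k$, so it is orthogonal to $\xi$ in expectation. Since $c\ge8L\lambda/\nu$, we have $\|\zeta\|\le2Lh_k\|v_k\|\le\beta\|v_k\|/4$. Convexity of the square gives
$$\|(1-\beta)(e_k+\zeta)\|^2\le\big((1-\beta)\|e_k\|+\beta\|v_k\|/4\big)^2\le(1-\beta)\|e_k\|^2+\beta\|v_k\|^2/16 .$$
Thus (6) yields
$$\beta_{k+1}\mathcal E_k\le V_k-V_{k+1}+\beta_{k+1}^2\sigma^2 .$$
The ratio $h_k/\beta_{k+1}=\lambda/(\nu c)$ is constant and at most $1/(8L)$. Also $\sum_k\beta_{k+1}^2\le\sum_k\frac m{m+k}\le1+m\ln(m+K)$. Summing and applying Lemma 2, we obtain
$$\nu\lambda\eta_KK\mathcal G_K^2\le2\Delta+\frac{\sigma^2}{8L}\big(2+m\ln(m+K)\big)\le2\nu\lambda bM .$$
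So $\mathcal G_K\le\sqrt{2M/K}\,(m+K)^{1/4}$, and $(m+K)^{1/4}\le m^{1/4}+K^{1/4}$ finishes the proof. ∎

### A.2 Convergence Analysis of VR-BGPO Algorithm

*Proof of Theorem 2.* Here $-\zeta$ is $\delta_{k+1}$ minus its conditional mean. Hence both $\zeta$ and $\xi$ are orthogonal to $e_k$ in expectation, and (4) gives $\mathbb E\|\zeta\|^2\le2\hat L^2h_k^2\,\mathbb E\|v_k\|^2$. Thus (6) yields
$$V_{k+1}\le(1-c\eta_k^2)V_k+4\hat L^2h_k^2\,\mathbb E\|v_k\|^2+2c^2\eta_k^4\sigma^2 .$$
Let $\kappa=20\hat L^2\lambda^2/\nu^2$, so that $4\hat L^2h_k^2=\kappa\eta_k^2/5$. By the mean value theorem and $m\ge b^3$,
$$\eta_k^{-2}-\eta_{k-1}^{-2}\le\frac2{3b^2m^{1/3}}\le\frac2{3b^3}\le c-\kappa .$$
Dividing the recursion by $\eta_k^2$ therefore gives
$$\kappa\,\mathcal E_k\le\frac{V_k}{\eta_{k-1}^2}-\frac{V_{k+1}}{\eta_k^2}+2c^2\sigma^2\eta_k^2. \tag{7}$$

For (a), multiply (7) by $\eta_k$. Since $\eta_k\le\eta_{k-1}$, the first two terms on the right are at most $V_k/\eta_{k-1}-V_{k+1}/\eta_k$, which telescopes. As $\sum_k\eta_k^3\le b^3\ln(m+K)$, Lemma 2 gives
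$$\nu\lambda\eta_KK\mathcal G_K^2\le2\Delta+\frac{\nu\sigma^2}{20\hat L^2\lambda}\Big(\frac{m^{1/3}}b+2c^2b^3\ln(m+K)\Big)\le2\nu\lambda bM' .$$

For (b), sum (7) as it stands. As $\eta_K\le\eta_0$ and $\eta_K\sum_k\eta_k^2\le3b^3$, Lemma 2 gives
$$\nu\lambda\eta_KK\mathcal G_K^2\le2\bar\Delta+\frac{\nu\sigma^2}{20\hat L^2\lambda}\Big(\frac{m^{1/3}}b+6c^2b^3\Big)\le8\nu\lambda bM' .$$

In both cases $\mathcal G_K\le\sqrt{8M'/K}\,(m+K)^{1/6}$, which implies (3). ∎

## B A Counterexample to the Uncorrected Bound

This section justifies the correction in Remark 2 and is not used in the proofs above. In the example, the algorithm starts at an optimum. Noise builds up a logarithmic gap during the first half of the run, and this gap keeps the Bregman gradient large during the second half.

**Proposition 1.** *Under the hypotheses of Theorem 2, inequality (3) can fail for $D=\Delta$ and $\ell=1$, even with quadratic mirror maps fixed in advance.*

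*Proof.* Fix $A>0$. Let $n\ge6$ be large in terms of $A$, and let $K=2n$.

*The problem.* Write $\theta=(x,y,z)\in\mathbb R^n\times\mathbb R\times\mathbb R$ and $X=\sum_ix_i$. Let $\Theta=\{x\ge0\}$ and $\theta_1=0$. Choose a smooth odd function $\varphi$ with $|\varphi|\le1/n$, $0\le\varphi'\le1$, $\varphi''$ bounded, and $\varphi(t)=t$ for $|t|\le1/(2n)$.

There is one state, and $H=1$. The action $(\varepsilon,\omega)\in\{\pm1\}^2$ has reward $-\varepsilon$ and probability
$$\pi_\theta(\varepsilon,\omega)=\tfrac14\big(1+\varepsilon\varphi(X)+\varepsilon\omega\varphi(y)\big).$$
Then $J=-\varphi(X)$, so $\Delta=0$. Moreover,
$$-g=\rho\,\big(\varphi'(X)\mathbf 1,\ \omega\varphi'(y),\ 0\big),\qquad \rho=\frac1{4\pi_\theta},\qquad |\rho-1|\le\frac3n .$$
Hence $\|g-\nabla J\|^2\le9/n+(1+3/n)^2\le4$. Assumptions 1–4 hold with $\sigma=2$, some $C_g$ and $C_h$, and every sufficiently large $W$.

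Take $\nu=b=c=1$, $m=2$ and $\lambda=1/(10\hat L)$. These values satisfy the hypotheses of Theorem 2. With $D=\Delta$ and $\ell=1$ we have $M'<82$, so (3) would give $\mathcal G_K\le55K^{-1/3}$.

*The estimator.* While $|X|,|y|\le1/(2n)$, the product $\pi_\theta g$ does not depend on $\theta$. So $\delta_{k+1}=0$ and $\|u_k\|\le G$, and each step has length at most $\lambda G$. Choose $W$ so large, and hence $\lambda$ so small, that the whole run stays in this region.

The signs $\omega_k$ are independent and uniform. Set $Z_1=\omega_1$ and $Z_{k+1}=(1-\eta_k^2)Z_k+\eta_k^2\omega_{k+1}$. Then
$$u_k=(\alpha_k\mathbf 1,\mu_k,0),\qquad|\alpha_k-1|\le3/n,\qquad|\mu_k-Z_k|\le3/n .$$
Induction gives $\mathbb EZ_k^2\ge\eta_k^2/2$. As a weighted sum of independent signs, $Z_k$ is symmetric and satisfies $\mathbb EZ_k^4\le3(\mathbb EZ_k^2)^2$. The Paley–Zygmund inequality, $\mathbb P(Z^2\ge\frac12\mathbb EZ^2)\ge(\mathbb EZ^2)^2/(4\,\mathbb EZ^4)$, therefore gives $\mathbb P(Z_k\ge\eta_k/2)\ge1/24$. Put
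$$\Lambda=\sum_{k\le n}\eta_k^3=\sum_{k\le n}\frac1{k+2},\qquad Y=\sum_{k\le n}\eta_k^3\,\mathbb 1\{Z_k\ge\eta_k/2\}.$$
Since $Y\le\Lambda$ and $\mathbb EY\ge\Lambda/24$, the event $E=\{Y\ge\Lambda/48\}$ has probability at least $1/48$.

*The mirror maps.* Let $\psi_k(\theta)=\frac12\|\theta\|^2+T\operatorname{dist}(\theta,U_k)^2$, with subspaces $U_k$ chosen below. As $T\to\infty$, the displacement $-\lambda\mathcal B_k(u)$ tends to the minimizer of
$$\langle u,\mathbf d\rangle+\frac{\|\mathbf d\|^2}{2\lambda}\quad\text{over }\mathbf d\in U_k\text{ with }\theta_k+\mathbf d\in\Theta. \tag{8}$$
This holds by induction on $k$ along each action sequence. Indeed, the penalized minimizers are bounded, and their limit points are feasible for (8). Conversely, if $\mathbf d$ is feasible for (8) and $0<t<1$, then $t\mathbf d$ is feasible for all large $T$. There are finitely many action sequences, so $\mathcal G_K$ converges. It thus suffices to violate the bound strictly for the limiting process.

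*First half.* For $k\le n$, let $U_k$ be spanned by $(\frac{\eta_k}8\mathbf e_k,-1,0)$, where $\mathbf e_k$ is the $k$-th basis vector. The coordinate $x_k$ is zero before step $k$. Solving (8) shows that this step increases $X$ by
$$\frac{\lambda\eta_k^2}{8}\cdot\frac{(\mu_k-\alpha_k\eta_k/8)_+}{1+\eta_k^2/64}.$$
For large $n$, this is at least $\lambda\eta_k^3/64$ whenever $Z_k\ge\eta_k/2$. So $X\ge\lambda Y/64$ after $n$ steps.

*Second half.* For $k>n$, let $U_k=\{y=0,\ X=sz\}$, where $s=AK^{-1/3}\le1$. A displacement in $U_k$ that lowers $X$ by $t$ has norm at least $|t|/s$. The minimum in (8) is nonpositive, so for $u=u_k$ the minimizer has $t\le2\alpha_k\lambda s^2\le3\lambda s^2$. The second half therefore lowers $X$ by at most
$$3\lambda s^2\sum_{n<k\le K}\eta_k\le3\lambda A^2 .$$
Since $\Lambda\to\infty$, for large $n$ we have $X\ge\lambda$ throughout the second half on the event $E$.

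At such an iterate, consider (8) with $u=\nabla f=(\mathbf 1,0,0)$. The displacement $-\frac{\lambda s^2}2(x/X,\,0,\,1/s)$ is feasible and has value at most $-\lambda s^2/4$. Hence the minimizer lowers $X$ by at least $\lambda s^2/4$, which forces $\|\mathcal B_k(\nabla f(\theta_k))\|\ge s/4$. Consequently,
$$\mathcal G_K\ge\frac1{48}\cdot\frac12\cdot\frac s4=\frac A{384}K^{-1/3}.$$
For $A>384\cdot55$, this contradicts $\mathcal G_K\le55K^{-1/3}$. ∎
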